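\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\title{The Price of Composition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The dilation method of Galichon and Henry builds one confidence set for the
distribution of the data, which can then be confronted with any incomplete
model, one event at a time. We call closed convex sets with this property
composable, and ask how much precision the property costs. On a compact subset
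of $\R^d$, the Wasserstein diameter of a composable set is shown to be at most
the total length of the intervals it assigns to the $d$ coordinate means. We
then find the minimax order of that length, under uniform coverage at a fixed
level above one half over a ball of $s$-H\"older densities around the uniform
density on the cube. It is $n^{-1/2}$ for $d=1$, $n^{-1/2}(\log n)^{3/4}$ for
$d=2$ and $n^{-(s+1)/(2s+d)}$ for $d\geq3$. Dilations attain the first two
rates, and their best rate for $d\geq3$ is $(\log n/n)^{(s+1)/(2s+d)}$. Without
composability, $n^{-1/2}$ is attainable in every dimension. With $d$ binary
outcomes, composable sets that are valid for all distributions need
exponentially many observations to guarantee short intervals for the marginal
probabilities.
\end{abstract}

\maketitle

\noindent{\scriptsize JEL Classification: C12, C14.\\
Keywords: Partial identification, dilation, submodular capacity, Gaussian
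comparison, minimax rate, optimal matching.}

\section*{Introduction}

Models with multiple equilibria, censoring or measurement error often predict a
set of outcomes. Their empirical content is a system of inequalities, one for
each event (Artstein, 1983; Galichon and Henry, 2011; Beresteanu, Molchanov and
Molinari, 2011). Sampling error in these inequalities is usually handled with a
criterion tailored to the model, as in Chernozhukov, Hong and Tamer (2007).

Galichon and Henry (2013) handle it once, before a model is chosen. They dilate
each observation into a set, and their Composition Theorem shows that the
dilated data can be confronted with any model through inequalities of the same
kind as in the population. Their dilations are balls, with a radius given by a
minimax matching problem. For uniform data, that radius has order
$n^{-1/2}(\log n)^{3/4}$ in the plane (Leighton and Shor, 1989) and
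$(\log n/n)^{1/d}$ in dimension $d\geq3$ (Shor and Yukich, 1991). Even a mean or
a marginal quantile inherits these slow rates. One may blame the shape of the
dilation, or its center, or the use of a dilation in the first place. Is there
another confidence set that enjoys a composition theorem and still learns a mean
at the rate $n^{-1/2}$?

We show that, under uniform coverage, there is none as soon as $d\geq2$. Call a
closed convex set $C$ of distributions on a compact subset of $\R^d$
\emph{composable} if every model that agrees with $C$ on each event separately
agrees with a single member of $C$. Let $L(C)$ be the total length of the $d$
intervals that $C$ gives for the coordinate means. Our main tool, the
\emph{Contraction Theorem}, implies that
\[
W_1(P,P')\leq L(C)\qquad\text{for all }P,P'\in C,
\]
where $W_1$ is the Wasserstein distance. The constant $1$ is optimal in every
dimension. A composable set can therefore locate $d$ means only as well as it
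locates the whole joint distribution.

We go on to find the minimax order of $L$, for confidence sets with uniform
coverage at a fixed level above $1/2$ over a ball of $s$-H\"older densities
around the uniform density on $[0,1]^d$:
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l||c|c|c}
 & $d=1$ & $d=2$ & $d\geq3$\\ \hline\hline
Composable sets & $n^{-1/2}$ & $n^{-1/2}(\log n)^{3/4}$ & $n^{-(s+1)/(2s+d)}$\\ \hline
Dilations & $n^{-1/2}$ & $n^{-1/2}(\log n)^{3/4}$ & $(\log n/n)^{(s+1)/(2s+d)}$
\end{tabular}
\end{center}
Balls around the observations are thus rate optimal among all composable sets in
the plane, however smooth the density. For $d\geq3$ and $s=0$, they are rate
optimal among dilations, but a new composable set beats every dilation by a
logarithmic factor.

Earlier work determines the radius that balls require. Garc\'ia Trillos and
Slep\v{c}ev (2015) treat general densities, and Cheng, Otto, Palmieri and Wachtel
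(2026) obtain the leading term in the plane. Such results leave room for better
confidence sets of other forms. The rate $n^{-(s+1)/(2s+d)}$ is known for
estimating an entire density in Wasserstein distance (Niles-Weed and Berthet,
2022). Here it is forced on a mean. The planar rate cannot be explained in that
way, since the $W_1$ rate is at most $(\log n/n)^{1/2}$ (Bobkov and Ledoux,
2021). We derive it from the vector form of the Contraction Theorem and a random
curve adapted from Shor (1986). The closest precedents we know for the
Contraction Theorem are Razborov's (1992) bound on submodular complexity measures
of Boolean functions, which we recover with its optimal constant, and the
one-variable contraction property of submodular functionals (see Brigati and
Hartarsky, 2024). Its proof uses the standard Gaussian interpolation behind the
Slepian and Sudakov--Fernique inequalities (Kahane, 1986; Chatterjee, 2005).

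Section~\ref{sec:contraction} characterizes composable sets and proves the
Contraction Theorem. Section~\ref{sec:sampling} derives the minimax rates.
Section~\ref{sec:extensions} treats discrete choice and general submodular
functions, and the last section concludes.

\section{Composable sets and Contraction Theorem}\label{sec:contraction}

\subsection{Composable sets}

We keep the framework of Galichon and Henry (2013), with a compact space of
observables.

\begin{assumption}[Structures]\label{as:structure}
The observable $Y$ takes values in a compact set $\Y\subset\R^d$. A structure
$(G,\nu)$ consists of the distribution $\nu$ of a latent random vector $U$ and a
measurable correspondence $G$ with nonempty closed values in $\Y$.
\end{assumption}

A distribution $P$ is \emph{compatible} with $(G,\nu)$ if $Y\in G(U)$ almost
surely for some pair $Y\sim P$, $U\sim\nu$. By Artstein's (1983) theorem, this
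holds if and only if $\nu(G\subseteq A)\leq P(A)$ for all closed $A$. In
particular, the compatible distributions form a convex, weakly compact set.

Let $C$ be a nonempty, convex and weakly closed set of distributions on $\Y$.
With $P\phi=\int\phi\,dP$, define the upper expectation and the width
\[
v(\phi)=\sup_{P\in C}P\phi,\qquad w(\phi)=v(\phi)+v(-\phi).
\]
We write $v(A)$ and $w(A)$ when $\phi=1_A$. The width is a seminorm, and the
supremum $v(\phi)$ is attained when $\phi$ is bounded and upper semicontinuous.

\begin{definition}[Composable set]
The set $C$ is composable if, for every structure $(G,\nu)$ satisfying
\begin{equation}\label{eq:events}
\nu(G\subseteq A)\leq v(A)\qquad\text{for all closed }A\subseteq\Y,
\end{equation}
some member of $C$ is compatible with $(G,\nu)$.
\end{definition}

Condition (\ref{eq:events}) is always necessary. Composability means that it is
also sufficient, so that one may replace the unknown $P$ with the known $v$ in
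Artstein's inequalities without discarding any information in $C$. The next
proposition identifies composable sets with cores of submodular capacities. It
is classical in substance (Choquet, 1954; Shapley, 1971; Huber and Strassen,
1973; Frank, 1982), and we prove the version we need.

\begin{proposition}[Characterization]\label{prop:char}
Under Assumption~\ref{as:structure}, the following are equivalent.
\begin{itemize}
\item[(a)] $C$ is composable.
\item[(b)] $v(\phi\vee\phi')+v(\phi\wedge\phi')\leq v(\phi)+v(\phi')$ for all
continuous $\phi,\phi'$.
\item[(c)] For each continuous $\phi$, some $P\in C$ satisfies
$P(\phi\geq t)=v(\phi\geq t)$ for all $t$.
\end{itemize}
In that case, (b) and (c) extend to bounded upper semicontinuous functions.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:char}]
Note first that (c), for a function $\phi\geq0$, gives
\begin{equation}\label{eq:choquet}
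v(\phi)=\int_0^\infty v(\phi\geq t)\,dt.
\end{equation}

Assume (a), and let $\phi$ be bounded and upper semicontinuous. The map
$t\mapsto v(\phi\geq t)$ is nonincreasing, and it is left continuous by weak
compactness of $C$. It therefore equals $\PP(U\geq t)$ for a random variable
$U\leq\max\phi$. Put $G(u)=\{\phi\geq u\}$. For closed $A$, the set
$\{u:G(u)\subseteq A\}$ is an upper interval, and each of its points satisfies
$\PP(U\geq u)=v(G(u))\leq v(A)$. Hence (\ref{eq:events}) holds. Some $Y$ with
distribution in $C$ then satisfies $\phi(Y)\geq U$, which is (c) for $\phi$.
Taking $\phi=1_A+1_B$ with $A,B$ closed, we find $P\in C$ with
\[
v(A\cup B)+v(A\cap B)=P(A)+P(B)\leq v(A)+v(B).
\]
Integrating over level sets with (\ref{eq:choquet}) gives (b) for bounded upper
semicontinuous functions.

Assume (b), and let $P$ attain $v(\phi)$. For each constant $t$,
\[
v(\phi\vee t)+v(\phi\wedge t)\leq v(\phi)+t=P(\phi\vee t)+P(\phi\wedge t),
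\]
so $P$ attains both terms on the left. Using this twice, we see that $P$ attains
$v$ at $(\phi\vee(t-\varepsilon))\wedge t$. Hence
$P(\phi>t-\varepsilon)\geq v(\phi\geq t)$ for all $\varepsilon>0$, which gives
(c).

Finally, assume (c) and (\ref{eq:events}). If no member of $C$ is compatible,
separation yields a continuous $\phi\geq0$ with $v(\phi)<P\phi$ for all
compatible $P$. A measurable minimizer of $\phi$ on $G(U)$ then gives
\[
v(\phi)<\E\min_{G(U)}\phi=\int_0^\infty\nu(G\subseteq\{\phi\geq t\})\,dt
\leq\int_0^\infty v(\phi\geq t)\,dt,
\]
which contradicts (\ref{eq:choquet}).
\end{proof}

We record one consequence. Let $P^+$ and $P^-$ be given by (c) for $\phi$ and
$-\phi$. Then $w(\phi\geq t)\leq P^+(\phi\geq t)-P^-(\phi>t)$, so that for
composable $C$ and continuous $\phi$,
\begin{equation}\label{eq:coarea}
\int_\R w(\phi\geq t)\,dt\leq w(\phi).
\end{equation}

\begin{example}[Dilation sets]\label{ex:dilation}
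Let $(J,Q)$ be any structure and let $0\leq\beta<1$. The associated dilation set
consists of the distributions of all $Y$ such that $\PP(Y\notin J(Z))\leq\beta$
for some $Z\sim Q$. This is the setting of the Composition Theorem, with $J$ the
inverse of the correspondence used there. The ball dilation has $Q=P_n$, the
empirical distribution, $J(z)=B(z,r)\cap\Y$ and $\beta=0$.

A dilation set is a closed total variation neighborhood of a convex, weakly
compact set, so it is convex and weakly closed. To check (c), let $Y$ maximize
$\phi$ on $J(Z)$, except on an event of probability $\beta$ where this maximum is
lowest. On that event, let $Y$ maximize $\phi$ on $\Y$. For $t\leq\max\phi$, the
probability that $\phi(Y)\geq t$ is $\min\{1,\beta+Q(\max_J\phi\geq t)\}$, the
largest possible value. Hence dilation sets are composable.
\end{example}

We measure the size of $C$ by the total length of its intervals for the means,
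\[
L(C)=\sum_{i=1}^d w(y_i).
\]
This is also the size of the confidence region in a very simple incomplete model.

\begin{example}[Marginal quantiles]\label{ex:quantile}
Let $\Y=[0,1]^d$, $\theta=(i,t,q)$, and let $U$ be uniform on $[0,1]$. Put
$G(u;\theta)=\{y_i\leq t\}$ for $u\leq q$ and $G(u;\theta)=\{y_i\geq t\}$
otherwise. Compatibility means that $t$ is a $q$-quantile of the $i$th
coordinate. The values of $\theta$ compatible with some member of $C$ form the
$d$ bands $1-v(y_i\geq t)\leq q\leq v(y_i\leq t)$. If $C$ is composable, their
total area is $L(C)$, by (\ref{eq:choquet}).
\end{example}

\subsection{Contraction Theorem}

For a continuous map $f:\Y\to\R^k$, let
\[
V(f)=\sqrt{2\pi}\;\E\,v(\xi\cdot f),\qquad \xi\sim N(0,I_k).
\]
This is the first intrinsic volume, a multiple of the mean width, of the region
$\{Pf:P\in C\}$ that $C$ gives for the moments $f$. We have $V(f)=w(f)$ when
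$k=1$, and $V(f)\leq\sum_iw(f_i)$ in general because $v$ is subadditive.
Distances below are Euclidean.

\begin{theorem}[Contraction Theorem]\label{th:contraction}
Under Assumption~\ref{as:structure}, let $C$ be composable. Let $f:\Y\to\R^k$ and
$g:\Y\to\R^l$ be continuous, with $|g(y)-g(y')|\leq|f(y)-f(y')|$ for all $y,y'$.
Then $V(g)\leq V(f)$. In particular,
\begin{equation}\label{eq:W1}
\sup_{P,P'\in C}W_1(P,P')\leq V(\mathrm{id})\leq L(C).
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:contraction}]
Cover $\Y$ by nonempty closed subsets $A_1,\dots,A_N$ of diameter at most
$\varepsilon$, and choose $z_i\in A_i$. For $x\in\R^N$, put
\[
\phi_x(y)=\max\{x_i:y\in A_i\},\qquad F(x)=v(\phi_x).
\]
The function $\phi_x$ is upper semicontinuous, and
$\phi_{x\vee x'}=\phi_x\vee\phi_{x'}$, while
$\phi_{x\wedge x'}\leq\phi_x\wedge\phi_{x'}$. Since $v$ is monotone,
Proposition~\ref{prop:char} shows that $F$ is submodular. It is also Lipschitz,
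and $F(x+t\mathbf1)=F(x)+t$. Convolution with a smooth, compactly supported
density preserves these properties. The smoothed function $\tilde F$ has bounded
first and second derivatives, with
\[
\partial_{ij}\tilde F\leq0\quad(i\neq j),\qquad\sum_j\partial_{ij}\tilde F=0 .
\]

Let $X_i(t)=\sqrt t\,\xi\cdot f(z_i)+\sqrt{1-t}\,\xi'\cdot g(z_i)$, where
$\xi,\xi'$ are independent standard Gaussian vectors. Gaussian integration by
parts and the vanishing row sums give, for $0<t<1$,
\begin{align*}
\frac{d}{dt}\E\tilde F(X(t))
&=\frac12\sum_{i,j}\bigl(f(z_i)\cdot f(z_j)-g(z_i)\cdot g(z_j)\bigr)\,
\E\,\partial_{ij}\tilde F(X(t))\\
&=-\frac14\sum_{i\neq j}\bigl(|f(z_i)-f(z_j)|^2-|g(z_i)-g(z_j)|^2\bigr)\,
\E\,\partial_{ij}\tilde F(X(t))\ \geq\ 0 .
\end{align*}
Removing the smoothing, we obtain $\E F(X(0))\leq\E F(X(1))$. As
$\varepsilon\to0$, the two sides tend to $\E v(\xi'\cdot g)$ and
$\E v(\xi\cdot f)$, by uniform continuity of $g$ and $f$. Hence $V(g)\leq V(f)$.
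For (\ref{eq:W1}), take $f=\mathrm{id}$, let $g$ range over real $1$-Lipschitz
functions, and use Kantorovich duality.
\end{proof}

Both inequalities in (\ref{eq:W1}) are equalities for the set of all
distributions on two points that differ in one coordinate. Without
composability, no such bound holds: the distributions on the square with uniform
marginals form a set with $L=0$ and positive diameter.

\section{Composition and sampling uncertainty}\label{sec:sampling}

\subsection{Confidence regions}

Let $\|\cdot\|_{C^s}$ be the usual H\"older norm of order $s>0$, which dominates
the supremum norm. For $s=0$, it denotes the supremum norm on measurable
functions.

\begin{assumption}[Sampling]\label{as:sampling}
Fix $d\geq1$, $s\geq0$ and $0<\alpha<1/2$. The observations $Y_1,\dots,Y_n$ are
independent, with a common distribution $P$ in the class $\mathcal P_s$ of
distributions on $\Y=[0,1]^d$ whose density satisfies $\|p-1\|_{C^s}\leq1/2$.
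\end{assumption}

\begin{definition}[Valid confidence set]
A confidence set $C_n$ is a measurable function of the sample and, possibly, of
an independent randomization. It is valid if $\PP_P(P\in C_n)\geq1-\alpha$ for
all $P\in\mathcal P_s$. We write $R_n^{\rm comp}$ and $R_n^{\rm dil}$ for the
infimum of $\sup_{P\in\mathcal P_s}\E_PL(C_n)$ over valid composable sets and
over valid dilation sets, respectively.
\end{definition}

In any model, the parameter values compatible with some member of a valid $C_n$
cover the identified set with probability at least $1-\alpha$. In a dilation set,
$Q$, $J$ and $\beta$ may all depend on the data, for instance through a
bootstrap. As a benchmark, consider the intersection of the $d$ marginal
Kolmogorov bands, each of level $1-\alpha/d$. It is valid, and the
Dvoretzky--Kiefer--Wolfowitz inequality gives
$L\leq d\sqrt{2\log(2d/\alpha)/n}$.

\begin{theorem}[Price of composition]\label{th:rates}
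Under Assumption~\ref{as:sampling}, as $n\to\infty$,
\begin{align*}
d=1:&\qquad R_n^{\rm comp}\asymp R_n^{\rm dil}\asymp n^{-1/2},\\
d=2:&\qquad R_n^{\rm comp}\asymp R_n^{\rm dil}\asymp n^{-1/2}(\log n)^{3/4},\\
d\geq3:&\qquad R_n^{\rm comp}\asymp n^{-\frac{s+1}{2s+d}},\qquad
R_n^{\rm dil}\asymp\Bigl(\frac{\log n}{n}\Bigr)^{\frac{s+1}{2s+d}} .
\end{align*}
A ball dilation attains the order of $R_n^{\rm dil}$ when $d\leq2$ or $s=0$.
\end{theorem}

Since $R_n^{\rm comp}\leq R_n^{\rm dil}$, the theorem follows from
Propositions~\ref{prop:lower}--\ref{prop:uppercomp} below. Throughout this
section, Assumption~\ref{as:sampling} holds, $n$ is large, and constants depend
only on $d$, $s$ and $\alpha$. Sets with only asymptotic uniform coverage obey
the same lower bounds, as one sees by increasing $\alpha$ slightly.

\subsection{Lower bounds}

All lower bounds use one family of densities. Divide the cube into a grid of mesh
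$1/m$, with $m$ even. Let $\D$ be the set of the $M=m^d/2$ cells in the lower
half $\{y_d\leq1/2\}$. Pair each $D\in\D$ with its translate $D'$ by $1/2$ in the
last coordinate. Fix a smooth $\psi\geq0$ with integral one and compact support
in $(0,1)^d$. Let $\psi_D(y)=\psi(m(y-z))$, where $z$ is the lowest corner of
$D$. For $\sigma\in\{-1,1\}^{\D}$, let $P_\sigma$ have density
\[
1+\delta\sum_{D\in\D}\sigma_D(\psi_D-\psi_{D'}).
\]
It belongs to $\mathcal P_s$ when $\delta m^s$ is below a small constant. We draw
$\sigma$ uniformly and bound the resulting average of $L(C_n)$.

The pair $D\cup D'$ in which each observation falls is independent of $\sigma$.
Given this allocation and $\sigma$, the blocks of observations in the different
pairs are independent, and block $D$ depends only on $\sigma_D$. Each pair
receives $2n/m^d$ observations on average. Hence either Kullback--Leibler
divergence $\mathrm{KL}_D$ between the two possible laws of block $D$ satisfies
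\begin{equation}\label{eq:KL}
\E\,\mathrm{KL}_D\leq c_1n\delta^2m^{-d}.
\end{equation}

We also use the functions $\phi_D(y)=\dist(y,\R^d\setminus D)$. Their sum is at
most $1/m$, and any linear combination of them with coefficients in $[-1,1]$ is
$1$-Lipschitz. Moreover,
\begin{equation}\label{eq:ab}
P_\sigma\phi_D=a+b\sigma_D,\qquad a=\int\phi_D,\qquad b=c_2\,\delta m^{-d-1}.
\end{equation}
The positive constants $c_1,c_2$ depend only on $d$ and $\psi$.

\begin{proposition}[Lower bound for composable sets]\label{prop:lower}
Up to a constant factor, $R_n^{\rm comp}$ is at least $n^{-1/2}$ if $d=1$,
$n^{-1/2}(\log n)^{3/4}$ if $d=2$, and $n^{-(s+1)/(2s+d)}$ if $d\geq3$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Take $m=2$ if $d=1$. Otherwise, let $m$ be the largest even integer not exceeding
$n^{1/(2s+d)}$. Put $\delta=\kappa\sqrt{m^d/n}$, where $\kappa$ is a small
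constant, and $\gamma=1/2-\alpha$.

\smallskip\noindent\emph{Step 1: hidden signs.}
Generate the data in the following order. First allocate the observations to
pairs. Next, independently for each $D$, draw two versions of block $D$ from a
maximal coupling, one for each value of $\sigma_D$. Finally, draw $\sigma$ and
keep the versions it designates. Let $H$ be the set of \emph{hidden} cells, those
whose two versions coincide. By Pinsker's inequality and (\ref{eq:KL}), we can
choose $\kappa$ so that $\PP(D\notin H)\leq\gamma$ for all $D$.

Let $\F$ be generated by the allocation, all the versions, the signs outside $H$
and the randomization. Then $C_n$ is $\F$-measurable, and the hidden signs are
independent and fair given $\F$. Let $\sigma'$ be $\sigma$ with its hidden signs
reversed. The pairs $(\sigma,C_n)$ and $(\sigma',C_n)$ have the same law, so
\[
\mathcal E=\{P_\sigma\in C_n\text{ and }P_{\sigma'}\in C_n\}
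\quad\text{satisfies}\quad\PP(\mathcal E)\geq2\gamma .
\]
On $\mathcal E$, Theorem~\ref{th:contraction} applied to
$\sum_{D\in H}\sigma_D\phi_D$ gives $L(C_n)\geq2b|H|$. Thus
\[
\E L(C_n)\geq2b\gamma M\gtrsim\delta/m .
\]
This proves the claim for $d\neq2$. In the rest of the proof, $d=2$.

\smallskip\noindent\emph{Step 2: a family of curves.}
Let $K=\lfloor\frac12\log_8m\rfloor$ and $\varepsilon=K^{-1/2}\leq1/8$. For
$0\leq j<K$, divide $[0,1]$ into $8^j$ equal intervals, said to be of level $j$.
For each such interval $I$, put $h_I(u)=\varepsilon\dist(u,\R\setminus I)$. Given
signs $e=(e_I)$, let $g_j$ be the sum of $e_Ih_I$ over the intervals of level
less than $j$. For $t\in[1/8,3/8]$ and $I$ of level $j$, define
\begin{align*}
S&=\{y\in\Y:\ y_2\leq t+g_K(y_1)\},\\
R_I&=\{y:\ y_1\text{ is in the middle half of }I,\quad
|y_2-t-g_j(y_1)|\leq\varepsilon|I|/8\}.
\end{align*}
These sets lie in the lower half of the square, because $|g_j|\leq4\varepsilon/7$.
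On the middle half of $I$, for $j<k\leq K$,
\[
e_I(g_k-g_j)\geq\varepsilon|I|\Bigl(\frac14-\frac1{14}\Bigr)
>\varepsilon|I|\Bigl(\frac18+\frac1{64}\Bigr).
\]
Hence the $R_I$ are pairwise disjoint. Moreover, $R_I$ is contained in $S$ if
$e_I=1$ and is disjoint from $S$ if $e_I=-1$.

Each $R_I$ is a parallelogram of area $\varepsilon|I|^2/8$ and slope at most
$\sqrt K$ in absolute value. Since $|I|\geq m^{-1/2}$, we have
$(1+\sqrt K)/m=o(\varepsilon|I|)$ uniformly in $I$. The number $n_I$ of cells
contained in $R_I$ therefore satisfies
\begin{equation}\label{eq:cells}
n_I\geq\varepsilon|I|^2m^2/16 .
\end{equation}

\smallskip\noindent\emph{Step 3: fitting a curve to the hidden signs.}
Draw $t$ uniformly on $[1/8,3/8]$, independently of everything else. Let $n_I'$
be the number of hidden cells contained in $R_I$, and let $X_I$ be the sum of
their signs. Proceeding level by level, set $e_I=\operatorname{sign}X_I$, with
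ties broken by independent fair coins. This is possible because $R_I$ depends
only on $t$ and on the $e$'s of lower levels.

Condition on $(\F,t)$ and fix a sign vector $e^0$. The event $\{e=e^0\}$ is an
intersection of independent events of probability $1/2$, one for each of the
disjoint parallelograms defined by $e^0$. Two facts follow.
\begin{itemize}
\item[(i)] The vector $e$ is uniform, and $\F$, $t$ and $e$ are independent.
\item[(ii)] Given $(\F,t,e)$, the $|X_I|$ and the signs of the hidden cells
contained in no $R_I$ are independent. Those signs are fair, and $|X_I|$ has the
law of the absolute value of a sum of $n'_I$ independent fair signs.
\end{itemize}

Put $a_D=m^2\int_S\psi_D\in[0,1]$. Then
$(P_\sigma-P_{\sigma'})(S)=2\delta m^{-2}\Delta$, where
\[
\Delta=\sum_{D\in H}\sigma_Da_D
=\frac12\sum_I|X_I|+{\sum_D}'\sigma_D\Bigl(a_D-\frac12\Bigr)
+\frac12\sum_{D\in H}\sigma_D ,
\]
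and $\sum'$ runs over the hidden cells contained in no $R_I$. By (ii), the sum of
the first two terms has conditional mean
$\mu=\frac12\sum_I\E(|X_I|\mid\F,t,e)$ and conditional variance at most $M/4$.
The last term has second moment at most $M/4$. Hence $\E|\Delta-\mu|\leq m$.
Khintchine's inequality and (\ref{eq:cells}) give
\[
\mu\geq\frac14\sum_I\sqrt{n_I'}
\geq\frac{m\sqrt\varepsilon}{16}\sum_I|I|\,\frac{n_I'}{n_I}.
\]
By (i), $R_I$ is independent of $H$. Thus $\E(1-n'_I/n_I)\leq\gamma$, and so
$\E(1_{\mathcal E}\,n'_I/n_I)\geq\gamma$. Since $\sum_I|I|=K$, the width $w$ of
$C_n$ satisfies
\begin{equation}\label{eq:wlow}
\E\,w(S)\geq2\delta m^{-2}\,\E(1_{\mathcal E}\Delta)
\geq\frac{2\kappa}{\sqrt n}\Bigl(\frac{\gamma K^{3/4}}{16}-1\Bigr).
\end{equation}

\smallskip\noindent\emph{Step 4: contraction.}
By (i), we may average over $t$ and $e$ with $C_n$ held fixed. The density of $t$
is $4$, so (\ref{eq:coarea}) gives
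\[
\E_t\,w(S)\leq4\,w\bigl(g_K(y_1)-y_2\bigr)\leq4\,w(g_K(y_1))+4\,w(y_2).
\]
We have $g_K=e\cdot h$, where the vector map $h=(h_I)$ is $1$-Lipschitz because
$|h'|^2=K\varepsilon^2=1$ almost everywhere. Write a standard Gaussian vector as
$\xi_I=e_I|\xi_I|$. Jensen's inequality and Theorem~\ref{th:contraction} yield
\[
\E_e\,w(e\cdot h(y_1))\leq\sqrt{\pi/2}\;\E_\xi\,w(\xi\cdot h(y_1))
=V(h(y_1))\leq w(y_1).
\]
Therefore $\E\,w(S)\leq4\,\E L(C_n)$, and (\ref{eq:wlow}) completes the proof.
\end{proof}

Dilations pay an extra logarithm in higher dimensions. A dilation commits mass to
each small cell, and whenever it commits too much, the excess must be charged to
the single allowance $\beta$.

\begin{proposition}[Lower bound for dilations]\label{prop:lowerdil}
If $d\geq3$, then $R_n^{\rm dil}\gtrsim(\log n/n)^{(s+1)/(2s+d)}$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:lowerdil}]
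Let $m$ be the largest even integer not exceeding $(n/\log n)^{1/(2s+d)}$, and
put $\delta=\kappa\sqrt{m^d\log n/n}$. Given the data, including the
randomization, the signs $\sigma_D$ are independent. Let $q_D$ be the posterior
probability that $\sigma_D=-1$. Then $1/q_D=1+\Lambda_D$, where $\Lambda_D$ is
the likelihood ratio of block $D$. When $\sigma_D=-1$, $\Lambda_D$ has mean one.
When $\sigma_D=1$, $1/\Lambda_D$ has mean one, and we write
$\log(1+\Lambda_D)=\log\Lambda_D+\log(1+1/\Lambda_D)$. Jensen's inequality and
(\ref{eq:KL}) give $\E\log(1/q_D)\leq\log2+c_1\kappa^2\log n$. For small
$\kappa$, Markov's inequality then yields
\begin{equation}\label{eq:post}
\PP(q_D<1/m)\leq1/8 .
\end{equation}

Let $C_n$ be the dilation set of $(J,Q,\beta)$. Selecting extreme coordinates in
$J(z)$ shows that $L(C_n)\geq\int\diam J\,dQ$. Placing mass $\beta$ at either of
two opposite corners shows that $L(C_n)\geq\beta$. With $a,b$ as in
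(\ref{eq:ab}), put $\ell_D=\int\min_{J(z)}\phi_D\,dQ(z)$ and
\[
N_-=\#\{D:\ell_D>a,\ \sigma_D=-1\},\qquad
N_+=\#\{D:\ell_D\leq a,\ \sigma_D=1\}.
\]
Consider the differences $\phi_D(y)-\min_{J(z)}\phi_D$ for $D\in\D$. Any partial
sum of them lies in $[-1/m,1/m]$. If $y\in J(z)$, at most one of them is nonzero,
and it lies in $[0,\diam J(z)]$. When $P_\sigma\in C_n$, we sum them over the
cells counted by $N_-$, or by $N_+$, and integrate against the coupling of
Example~\ref{ex:dilation}. This gives
\[
bN_-\leq\beta/m,\qquad bN_+\leq\int\diam J\,dQ+\beta/m .
\]
On that event, $3L(C_n)\geq bT$, where $T=mN_-+N_+$.

Given the data, $T$ has variance at most $m^2M$ and mean at least
\[
\sum_D\min\{mq_D,1-q_D\}\geq\sum_D(1-q_D)-\#\{D:q_D<1/m\}.
\]
The sum $\sum_D(1-q_D)$ is the posterior mean of the number of positive signs, so
its $L^1$ distance from $M/2$ is at most $\sqrt M$. The event $P_\sigma\in C_n$
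has probability at least $1/2$. With (\ref{eq:post}), we obtain
\[
\E\bigl(T\,1\{P_\sigma\in C_n\}\bigr)\geq M/4-M/8-(m+1)\sqrt M\gtrsim M,
\]
since $d\geq3$. Thus $\E L(C_n)\gtrsim bM\asymp\delta/m$, which is the stated
rate.
\end{proof}

\subsection{Optimal confidence sets}

Let $\D_j$ be the set of closed dyadic cubes of side $2^{-j}$. Their boundaries
are null sets and can be ignored. For a resolution $k$, let $\hat p$ be the
orthogonal projection estimator of $p$ on the functions that are polynomials of
degree at most $\lceil s\rceil$ on each cube of $\D_k$. Thus
$\hat p=n^{-1}\sum_i\Pi(\cdot,Y_i)$, where the kernel $\Pi(\cdot,y)$ is supported
in the cube containing $y$, has integral one and is $O(2^{kd})$. Uniformly on the
cube, $\hat p$ has bias $O(2^{-ks})$ and variance $O(2^{kd}/n)$. The signed
measure $\hat P$ with density $\hat p$ agrees with $P_n$ on $\D_j$ for $j\leq k$.

\begin{proposition}[Optimal dilations]\label{prop:upperdil}
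The upper bounds on $R_n^{\rm dil}$ in Theorem~\ref{th:rates} hold. They are
attained by a ball dilation when $d\leq2$ or $s=0$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:upperdil}]
The ball dilation of radius $r$ has $L\leq2dr$. It contains $P$ when $P$ and
$P_n$ can be coupled within distance $r$. If $d=1$, the quantile coupling moves
points by at most twice the Kolmogorov distance, since $p\geq1/2$, so
$r\asymp n^{-1/2}$ suffices. If $d\geq2$, we use Garc\'ia Trillos and Slep\v{c}ev
(2015, Theorem~1.1 and Section~2). For densities on the cube between $1/2$ and
$2$, they show that such a coupling exists with probability tending to one
uniformly, with $r$ a constant multiple of $n^{-1/2}(\log n)^{3/4}$ if $d=2$ and
of $(\log n/n)^{1/d}$ if $d\geq3$.

There remains the case $d\geq3$, $s>0$. Choose $2^k\asymp(n/\log n)^{1/(2s+d)}$.
Put $\varepsilon_0=0$ and $\varepsilon_j=\Gamma\sqrt{2^{jd}\log n/n}$ for
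$1\leq j\leq k+1$, so that $\varepsilon_{k+1}\asymp2^{-ks}\to0$. Apply
Bernstein's inequality to the cube counts and to the coefficients of $\hat p$.
For a large constant $\Gamma$, a union bound shows that, with probability at
least $1-\alpha$,
\begin{equation}\label{eq:good}
\|\hat p-p\|_\infty\leq\varepsilon_{k+1},\qquad
|P_n(D)-P(D)|\leq\varepsilon_j2^{-jd}\quad(D\in\D_j,\ j\leq k).
\end{equation}
Take $\beta=0$. Let $J(Z)$ be the singleton $\{y\}$ with density
$\hat p(y)-\varepsilon_{k+1}$, and the cube $D\in\D_j$ with probability
$(\varepsilon_{j+1}-\varepsilon_j)2^{-jd}$, for $0\leq j\leq k$. These masses sum
to one. If the density takes negative values, which (\ref{eq:good}) rules out for
large $n$, report $\{P_n\}$ instead.

Under (\ref{eq:good}), allocate the mass of $P$ first to the singletons and then
to the cubes, from the smallest to the largest. This is feasible because
$\hat p-\varepsilon_{k+1}\leq p$, and because the total demand of the sets
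contained in $D\in\D_j$ is $P_n(D)-\varepsilon_j2^{-jd}\leq P(D)$. Hence $P$ is
covered. Finally, since $d\geq3$,
\[
L\leq d\sum_{j\leq k}2^{-j}\varepsilon_{j+1}\lesssim2^{-k(s+1)}. \qedhere
\]
\end{proof}

To remove the logarithm, we give each dyadic cube its own allowance of mass that
may be moved within it. What cannot be corrected in a cube is passed to its
parent, as in the usual dyadic bounds on transport costs.

\begin{proposition}[Optimal composable sets]\label{prop:uppercomp}
If $d\geq3$, then $R_n^{\rm comp}\lesssim n^{-(s+1)/(2s+d)}$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:uppercomp}]
Choose $2^k\asymp n^{1/(2s+d)}$ and put $\rho_j=\sqrt{2^{-jd}/n}$. With
$\mathcal M(D)$ the set of distributions on $D$, define the Minkowski sum
\[
\tilde C=\hat P+\Gamma\sum_{j\leq k}\rho_j\sum_{D\in\D_j}
\bigl(\mathcal M(D)-\mathcal M(D)\bigr).
\]
This is a convex, weak$^*$ compact set of signed measures of mass one. Let $C_n$
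be the set of its nonnegative members, or $\{P_n\}$ if there are none. A
singleton is composable and has $L=0$, so we disregard that case in the next
paragraph.

\smallskip\noindent\emph{Composability and size.}
The support function of $\tilde C$ is
\[
\tilde v(\phi)=\hat P\phi+\Gamma\sum_{j\leq k}\rho_j\sum_{D\in\D_j}
\bigl(\max_D\phi-\min_D\phi\bigr).
\]
It is submodular, because each term is. By the minimax theorem, with $\chi$
ranging over continuous functions,
\[
v(\phi)=\max_{\lambda\in\tilde C}\,\inf_{\chi\geq\phi}\lambda\chi
=\inf_{\chi\geq\phi}\tilde v(\chi).
\]
If $\chi\geq\phi$ and $\chi'\geq\phi'$, then $\chi\vee\chi'\geq\phi\vee\phi'$ and
$\chi\wedge\chi'\geq\phi\wedge\phi'$. So $v$ is submodular, and $C_n$ is
composable by Proposition~\ref{prop:char}. Since $v\leq\tilde v$,
\[
L(C_n)\leq2d\,\Gamma\sum_{j\leq k}2^{j(d-1)}\rho_j
\lesssim\Gamma\,2^{k(d/2-1)}n^{-1/2}\asymp\Gamma\,n^{-(s+1)/(2s+d)}.
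\]

\smallskip\noindent\emph{Coverage.}
We process $P-\hat P$ from the smallest cubes upward. Each cube of $\D_k$
receives the restriction of $P-\hat P$ to it. Suppose that $D\in\D_j$ receives a
signed measure of total variation norm $u_D$. Remove proportionally the same mass
from its positive and negative parts, as much as possible up to $\Gamma\rho_j$,
and pass the remainder to the parent of $D$. The part removed belongs to
$\Gamma\rho_j(\mathcal M(D)-\mathcal M(D))$. The remainder has norm
\[
r_D=\max\bigl\{|P(D)-P_n(D)|,\ u_D-2\Gamma\rho_j\bigr\}.
\]
For $j<k$, $u_D$ is the sum of the $r$'s of the $2^d$ children of $D$. If
$r_\Y=0$, then $P\in C_n$.

By induction, $u_D$ and $r_D$ are $1$-Lipschitz functions of
$\hat p\,1_D\in L^1$. Replacing one observation changes $\hat p\,1_D$ by $O(1/n)$
in $L^1$, and changes nothing unless the old or the new observation lies in $D$.
The Efron--Stein inequality gives
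$\operatorname{Var}u_D\lesssim P(D)/n\lesssim\rho_j^2$, uniformly in $\Gamma$.
Hence there is a constant $c_3$, independent of $\Gamma$, such that
$\E u_D\leq2\Gamma\rho_j$ implies
\[
\E r_D\leq\E|P(D)-P_n(D)|+\E|u_D-\E u_D|\leq c_3\rho_j .
\]
By the bias and variance bounds on $\hat p$, we may enlarge $c_3$ so that
$\E u_D\leq c_3\rho_k$ on $\D_k$. Take $\Gamma=2^dc_3/\alpha$. Induction from
$j=k$ to $j=0$ gives $\E u_D\leq2^dc_3\rho_j$ for all $D\in\D_j$. By Markov's
inequality, $u_\Y\leq2\Gamma\rho_0$ with probability at least $1-\alpha$, and
then $r_\Y=0$.
\end{proof}

\section{Extensions}\label{sec:extensions}

The constant in the Contraction Theorem does not depend on the dimension. We give
two consequences on the discrete cube $\Y=\{0,1\}^d$.

\subsection{Discrete choice with many players}

Let $Y$ record the entry decisions of $d$ firms in a market. Then $L(C_n)/d$ is
the average length of the confidence intervals for the $d$ entry probabilities.
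Simultaneous Hoeffding intervals have length $\sqrt{2\log(2d/\alpha)/n}$, which
vanishes once $n/\log d\to\infty$. A composable set needs exponentially many
markets, even when the decisions are independent fair coins.

\begin{theorem}[Binary outcomes]\label{th:binary}
Fix $\alpha\in(0,1)$ and let $d\to\infty$ with $\log n=o(d)$. Let $C_n$ be a
composable confidence set, based on $n$ independent observations, with coverage
at least $1-\alpha$ for every distribution on $\{0,1\}^d$. Then, under the
uniform distribution and for $d$ large,
\[
\PP\bigl(L(C_n)/d\geq0.48\bigr)\geq1-\alpha-2/d .
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:binary}]
Put $N=dn^2$. Draw $N$ independent uniform points, and then draw the sample from
their empirical distribution. With probability at least $1-1/d$, no index is
drawn twice. Given this event, the sample and the list $T$ of the other $N-n$
points are independent and uniform. It follows that, for an independent uniform
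sample and list $T$, their pooled empirical distribution $P_T$ belongs to $C_n$
with probability at least $1-\alpha-1/d$. With probability at least
$1-\alpha-2/d$, the data are therefore such that
$\PP(P_T\in C_n\mid\text{data})>1/d$. Fix such data.

By Hoeffding's inequality, a uniform point lies within Hamming distance $d/6$ of
a given point with probability at most $e^{-2d/9}$. Let
$k=\lfloor e^{2d/9}/(dN^2)\rfloor$. By a union bound, we can choose lists
$T_1,\dots,T_k$ one after another so that every $P_{T_j}$ belongs to $C_n$ and
points of different lists are at Euclidean distance at least $\sqrt{d/6}$.

Send every point of $T_j$ to $\sqrt{d/12}$ times the $j$th unit vector of $\R^k$.
This map is $1$-Lipschitz, so by Kirszbraun's theorem it has a $1$-Lipschitz
extension $g$ to $\Y$. The sample contributes the same vector to each
$P_{T_j}g$. Theorem~\ref{th:contraction} thus gives
\[
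L(C_n)\geq V(g)\geq\sqrt{2\pi}\Bigl(1-\frac nN\Bigr)\sqrt{\frac d{12}}\;
\E\max_{j\leq k}\xi_j .
\]
Since $\E\max_j\xi_j\sim\sqrt{2\log k}\sim\frac23\sqrt d$, the right side is
asymptotic to $\frac23\sqrt{\pi/6}\,d$, and $\frac23\sqrt{\pi/6}>0.482$.
\end{proof}

\subsection{General submodular functions}

Razborov (1992) proved that a nonnegative submodular function on the subsets of
$\{0,1\}^d$ is $O(d)$ everywhere if it is at most one on the half cubes. Robere
and Zuiddam (2021) relate such bounds to amortized circuit complexity. Our
argument gives the exact constant.

\begin{proposition}[Submodular complexity measures]\label{prop:razborov}
Let $\mu\geq0$ be submodular on the subsets of $\{0,1\}^d$, with $\mu\leq1$ on
each set $\{y_i=0\}$ and $\{y_i=1\}$. Then $\mu(A)+\mu(A^c)\leq2d$ for all $A$.
For $d\geq2$, the value $\mu(A)=2d$ can occur.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:razborov}]
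Let $F$ be the Choquet integral, or Lov\'asz extension, of $\mu-\mu(\varnothing)$.
It is Lipschitz, sublinear and submodular, and
$F(x+t\mathbf1)=F(x)+tF(\mathbf1)$. The interpolation in the proof of
Theorem~\ref{th:contraction} therefore applies to it, with $f=\mathrm{id}$ and
the $1$-Lipschitz function $g=1_A$. We obtain
\[
F(1_A)+F(-1_A)\leq\sum_i\bigl(F(y_i)+F(-y_i)\bigr).
\]
With $c=\mu(\varnothing)+\mu(\Y)\geq0$, the left side is $\mu(A)+\mu(A^c)-c$ and
the right side is at most $d(2-c)$. This proves the bound.

For equality, let $\mu(A)$ be $2^{2-d}$ times the number of edges of the cube
whose odd endpoint is in $A$ and whose even endpoint is not. This directed cut
function is submodular. It equals $1$ on half cubes and $2d$ on the set of odd
vertices.
\end{proof}

\section*{Conclusion}

A confidence set that can be confronted with every incomplete model event by
event must have a submodular upper probability. We have shown that this ties its
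precision on the means to its precision on the whole distribution, and we have
found the resulting minimax rates over H\"older balls. For one observable,
composition costs at most a constant factor. For two, it costs $(\log n)^{3/4}$,
and the ball dilation is rate optimal. For three or more, it costs a power of
$n$, which no choice of center, shape or calibration removes under uniform
coverage. These limits concern sets that are composable with all structures. They
do not apply to procedures calibrated for a given model, nor to general convex
confidence sets checked against the model by a joint feasibility program. The
exact constants in Theorem~\ref{th:rates} remain open.

\end{document}
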